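\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bi}{\mathbf{i}}

\title{Limits of shallow neural network representation of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

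\begin{document}
\maketitle

\begin{abstract}
We show that for every locally integrable activation function there is a number $N$ such that no polynomial of degree greater than $N$ can be represented on $[0,\infty)^d$ as a shallow neural network, even up to a bounded error. This follows from a gap in the growth rates of shallow networks. We also show that the same bounded degree phenomenon occurs for exact representation on $[0,1]^d$ whenever the activation function is real analytic outside a finite set. Thus, in Beknazaryan's representation of all polynomials on $[0,1]^d$, neither the restriction of the domain nor the infinitely many breakpoints can be avoided. Both obstructions disappear with a second hidden layer or with complex weights, and the first one also disappears with a non-measurable activation function.
\vskip.2cm
\noindent{\bf Keywords}: neural networks, polynomials, exact representation, analytic activation functions, unbounded domains
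\end{abstract}

\section{Introduction}
A common way to prove that a class of neural networks is expressive is to show that it reproduces polynomials. For approximation on compact sets the choice of the activation function hardly matters: shallow networks with any continuous non-polynomial activation approximate all polynomials (\cite{LLPS}, \cite{P}), and the width can be chosen independently of the accuracy (\cite{C}). Specially designed activations need fewer neurons, and they can be made real analytic (\cite{MP}).

Exact representation depends on the activation much more. Deep networks with a rectified power activation represent all polynomials on the whole of $\R^d$ (\cite{LTY}; see \cite{HX} for piecewise polynomials), but with one hidden layer they cannot exceed the degree of the activation. Beknazaryan \cite{B} removed this limitation by placing all powers side by side in the single function
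\begin{equation}\label{rho}
\rho(x)=\begin{cases}0,&x\le0,\\ (x-k)^{k+1}+k,&k\le x\le k+1,\ k\in\N_0.\end{cases}
\end{equation}
He proved that every polynomial coincides on $[0,1]^d$ with a shallow $\rho$-network. The construction keeps each neuron inside one piece of $\rho$, so it uses both the boundedness of the cube and the infinitely many breakpoints. We ask whether a better activation function could do without them. Can one activation represent all polynomials on $\R^d$? Can an analytic activation, or one with finitely many analytic pieces, represent all polynomials on the cube?

In this work we show that both answers are negative. We first prove that for every locally integrable activation there is a number $N$ with the following property: an eventually non-negative univariate shallow network that grows at most polynomially grows, on average, at most like $x^N$. Consequently, on $[0,\infty)^d$ no shallow network has even the order of magnitude of a polynomial of degree greater than $N$. For activations of polynomial growth this is obvious. In general, however, rapidly growing neurons may cancel and leave a polynomial: for $\sigma(x)=e^x+x^R$ the network $\sigma(x+1)-e\sigma(x)$ is a polynomial of degree $R$. The theorem says that one function cannot conceal polynomials of all degrees in this way.

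We then prove that an activation which is real analytic outside a finite set represents on $[0,1]^d$ only polynomials of bounded degree. Nothing is assumed about its behaviour at the singular points or at infinity. As a result we determine exactly the singular sets, and the Denjoy--Carleman smoothness classes, that are compatible with the representation of all polynomials on the cube. In both theorems the bound on the degree does not depend on the dimension, the width or the weights, and finitely many different activations may be used in the same network.

The obstructions known to us that hold for all activations and all widths concern decaying targets in dimension $d\ge2$, and use the fact that neurons are constant along hyperplanes. For example, a nonzero shallow network cannot vanish at infinity (\cite{vN}; see \cite{Lu} and \cite{WQ} for integrable targets). Such arguments do not apply here, since our obstructions are already present for $d=1$ and each individual polynomial is representable with some activation. The closest work is that of Vla\v{c}i\'c and B\"olcskei \cite{VB}, who study the identities $\sum_ju_j\sigma(v_j+w_jx)=\mathrm{const}$ and show that they can be arbitrarily complicated even for activations of $\tanh$ type. We do not classify such identities. Instead, we show that one cancellation of sufficiently high degree would generate cancellations of all higher degrees, with weights in a fixed finitely generated group, and that this contradicts the Hilbert basis theorem for skew Laurent rings. The other tools are also classical: the Ces\`aro growth of distributions (\cite{E}) and the additive splitting of holomorphic functions (\cite{H2}).

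\section{Polynomials on unbounded domains}
Let $\Sigma$ be a finite set of functions from $\R$ to $\R$. By a shallow $\Sigma$-network we mean a function
$$g(\bx)=\sum_{j=1}^Pu_j\sigma_j(v_j+\bw_j\cdot\bx),\qquad \bx\in\R^d,$$
with arbitrary $P\in\N$, $\sigma_j\in\Sigma$, $u_j,v_j\in\R$ and $\bw_j\in\R^d$. If $\Sigma=\{\sigma\}$ we speak of $\sigma$-networks. The network represents a polynomial $p$ on a set $\Omega$ if $g=p$ at all points of $\Omega$.

The restriction of a shallow $\Sigma$-network to a line is a univariate shallow $\Sigma$-network. Let $\Sigma^*$ consist of the constant $1$ and of the functions $\sigma(x)$ and $\sigma(-x)$, $\sigma\in\Sigma$. Then every univariate shallow $\Sigma$-network is a shallow $\Sigma^*$-network with all $w_j>0$.

We begin by placing the operations that build such networks into a ring. All distributions below are real distributions on $\R$. Let $\cE$ be the commutative ring of compactly supported distributions under convolution, with unit $\delta$. The Laplace transform $\hat\mu(s)=\langle\mu,e^{-sx}\rangle$ is an injective ring homomorphism from $\cE$ to the entire functions, and it takes $\delta'$ to $s$. A distribution $\mu\in\cE$ with zero integral has a compactly supported primitive, that is,
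\begin{equation}\label{div}
\hat\mu(0)=0\quad\Longrightarrow\quad\mu=\delta'*\mu_1\ \text{ for some }\mu_1\in\cE.
\end{equation}
For $w>0$ let $D_wf(x)=f(wx)$. Then $D_w(\mu*f)=\mu^w*D_wf$, where $\mu^w:=wD_w\mu$ has the transform $\hat\mu(s/w)$. Let $\cR$ be the ring of formal finite sums
$$A=\sum_{w>0}\mu_wD_w,\quad\mu_w\in\cE,\qquad\text{with}\qquad(\mu D_w)(\nu D_z)=(\mu*\nu^w)D_{wz}.$$
We identify $\mu\in\cE$ with $\mu D_1$. Distributions form a left $\cR$-module with $Af=\sum_w\mu_w*D_wf$. The element $\partial:=\delta'$ acts as differentiation, and the element $u\delta_{-v/w}D_w$ takes $\sigma$ to the neuron $u\sigma(v+wx)$. For a multiplicative subgroup $\Gamma$ of $(0,\infty)$ let $\cR_\Gamma$ be the subring of sums over $w\in\Gamma$.

The sums $\sum_wc_wD_w$ with $c_w\in\R$ form a commutative subring $\Lambda\subset\cR$. It has no zero divisors, as one sees from the terms with the largest $w$. The map
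$$A\mapsto\bar A:=\sum_w\hat\mu_w(0)D_w$$
is a ring homomorphism from $\cR$ to $\Lambda$ which is the identity on $\Lambda$. We apply it to vectors coordinatewise. By \eqref{div},
\begin{equation}\label{div2}
A\in\cR_\Gamma^m,\ \ \bar A=0\quad\Longrightarrow\quad A=\partial B\ \text{ for some }B\in\cR_\Gamma^m.
\end{equation}

\begin{lemma}\label{noether}
Let $\Gamma$ be finitely generated and let $B_0,B_1,\ldots\in\cR_\Gamma^m$. Then there are $k\ge1$, $C_0,\ldots,C_{k-1}\in\cR_\Gamma$ and $\nu\in\cE$ with $\hat\nu(0)\ne0$ such that
$$\nu B_k=\sum_{j<k}C_jB_j.$$
\end{lemma}
\begin{proof}
Let $\cO$ be the ring of meromorphic functions $\hat\mu/\hat\nu$ with $\mu,\nu\in\cE$ and $\hat\nu(0)\ne0$. A nonzero entire function vanishes at $0$ to a finite order. Applying \eqref{div} that many times, we see that every nonzero element of $\cO$ is a power of $s$ times a unit of $\cO$. Hence $\cO$ is a principal ideal domain. The substitutions $h(s)\mapsto h(s/w)$, $w>0$, are commuting automorphisms of $\cO$. Let $\cS$ be the ring of finite sums $\sum_{w\in\Gamma}h_wD_w$, $h_w\in\cO$, with $D_wh(s)=h(s/w)D_w$. The Laplace transform identifies $\cR_\Gamma$ with a subring of $\cS$.

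We use the following form of the Hilbert basis theorem (\cite{MR}, Theorem 1.4.5): if $\alpha$ is an automorphism of a left Noetherian ring $K$, then the skew Laurent ring $K[y,y^{-1};\alpha]$ is left Noetherian. The group $\Gamma$ is finitely generated, abelian and torsion free, so it has a basis $w_1,\ldots,w_l$. The ring $\cS$ is obtained from $\cO$ by $l$ successive skew Laurent extensions, with the variables $D_{w_1},\ldots,D_{w_l}$. Thus $\cS$ is left Noetherian, and the increasing sequence of submodules $\sum_{j\le k}\cS B_j$ of $\cS^m$ stabilizes. Therefore $B_k=\sum_{j<k}\tilde C_jB_j$ for some $k\ge1$ and $\tilde C_j\in\cS$. It remains to multiply this equality on the left by the product $\hat\nu$ of the denominators of all coefficients of the $\tilde C_j$.
\end{proof}

We also need a measure of growth that agrees with the degree on polynomials and behaves well under the action of $\cR$. We use growth in the Ces\`aro sense, cf.\ \cite{E}. All symbols $O(\cdot)$ refer to $x\to+\infty$. For $n\in\N_0$ let $\cT_n$ be the set of distributions of the form
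$$f=F^{(k)},\qquad k\in\N_0,\quad F\in C(\R),\quad F(x)=O(x^{n+k}).$$
Replacing $F$ by $\int_0^xF$ we can always increase $k$. Hence $\cT_0\subset\cT_1\subset\cdots$ are linear spaces. Let $\cT$ be their union, and for $f\in\cT$ let $\ord f$ be the least $n$ with $f\in\cT_n$. The $k$-th primitives of a nonzero polynomial $p$ are polynomials of degree $\deg p+k$, so $\ord p=\deg p$.

\begin{lemma}\label{order}
The following statements hold.
\begin{itemize}
\item[(i)] $A\cT_n\subset\cT_n$ for all $A\in\cR$ and $n\in\N_0$.
\item[(ii)] For any distribution $f$ and any $n\in\N_0$, we have $f'\in\cT_n$ if and only if $f\in\cT_{n+1}$.
\item[(iii)] If $\nu\in\cE$ and $\hat\nu(0)\ne0$, then $\ord(\nu*f)=\ord f$ for all $f\in\cT$.
\item[(iv)] For any nonzero $\Delta\in\Lambda$ there is an $n_0\in\N_0$ such that $\ord(\Delta f)=\ord f$ for all $f\in\cT$ with $\ord f>n_0$.
\end{itemize}
\end{lemma}
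\begin{proof}
(i) Let $f=F^{(k)}$ with $F=O(x^{n+k})$. Then $D_wf=(w^{-k}D_wF)^{(k)}\in\cT_n$. Let $\mu\in\cE$ be a distribution of order $r$ supported in $(-a,a)$, and let $G\in C^r(\R)$ be the $r$-fold integral of $F$ from $0$. Then $\mu*G$ is continuous and
$$|\mu*G(x)|\le C\sum_{i=0}^r\max_{|y-x|\le a}|G^{(i)}(y)|=O(x^{n+k+r}).$$
Hence $\mu*f=(\mu*G)^{(k+r)}\in\cT_n$.

(ii) If $f=F^{(k)}$ with $F=O(x^{n+1+k})$, then $f'=F^{(k+1)}\in\cT_n$. Conversely, if $f'=F^{(k)}$ with $k\ge1$ and $F=O(x^{n+k})$, then $f=F^{(k-1)}+\mathrm{const}\in\cT_{n+1}$.

(iii) Let $n=\ord f$. For $n=0$ the claim follows from (i). By \eqref{div} we have $\nu*f=\hat\nu(0)f+\nu_1*f'$ with $\nu_1\in\cE$. For $n\ge1$ the last term belongs to $\cT_{n-1}$ by (i) and (ii), and the claim follows.

(iv) The elements $cD_w$, $c\ne0$, are invertible in $\cR$, so by (i) they preserve the order. Dividing $\Delta$ by its term with the largest $w$, we may assume that
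$$\Delta=1-\sum_{j=1}^Jc_jD_{\lambda_j},\qquad J\ge1,\quad0<\lambda_j<1.$$
Choose $n_0$ with $\theta:=\sum_j|c_j|\lambda_j^{n_0}<1$. By (i), it suffices to show that if $n\ge n_0$, $f\in\cT$ and $\Delta f\in\cT_n$, then $f\in\cT_n$. Write $f=F^{(k)}$ and $\Delta f=H^{(k)}$ with the same $k$, where $F,H\in C(\R)$ and $H=O(x^{n+k})$. The $k$-th derivative of
$$F(x)-\sum_{j=1}^Jc_j\lambda_j^{-k}F(\lambda_jx)-H(x)$$
vanishes, so this function is a polynomial of degree less than $k$. Hence $\varphi(x):=x^{-n-k}|F(x)|$ satisfies
$$\varphi(x)\le\sum_{j=1}^J|c_j|\lambda_j^n\varphi(\lambda_jx)+C,\qquad x\ge1,$$
with some constant $C$. For $X\ge1$ let $S(X)$ be the maximum of $\varphi$ on $[\min_j\lambda_j,X]$. Then $S(X)\le\max\{S(1),\theta S(X)+C\}$, and so $S(X)\le\max\{S(1),C/(1-\theta)\}$ for all $X$. Thus $F=O(x^{n+k})$.
\end{proof}

The next lemma is the main step for this section and the following one. The element $\Delta$ in its proof plays the role of the indicial polynomial of a linear differential equation.

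\begin{lemma}\label{key}
Let $\cL$ be a left $\cR$-submodule of $\cR^m$ such that
\begin{equation}\label{sat}
B\in\cR^m,\ \ \partial B\in\cL\quad\Longrightarrow\quad B\in\cL,
\end{equation}
and let $\Phi:\cL\to\cT$ be a homomorphism of $\cR$-modules. Then $\Phi(\cL)\subset\cT_N$ for some $N$.
\end{lemma}
\begin{proof}
Consider the span of the vectors $\bar A\in\Lambda^m$, $A\in\cL$, over the field of fractions of $\Lambda$. Choose $A_1,\ldots,A_r\in\cL$, $0\le r\le m$, such that $\bar A_1,\ldots,\bar A_r$ form a basis of this span. Let $\Delta\in\Lambda$ be a nonzero $r\times r$ minor of the matrix with rows $\bar A_i$, where $\Delta=1$ if $r=0$. By Cramer's rule, every $B\in\cL$ satisfies
\begin{equation}\label{cramer}
\Delta\bar B=\sum_{i=1}^rc_i(B)\bar A_i,
\end{equation}
where $c_i(B)\in\Lambda$ is the same minor with the row $\bar A_i$ replaced by $\bar B$. Take $n_0$ for this $\Delta$ from Lemma \ref{order}(iv) and put
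$$N:=\max\{n_0,\ord\Phi(A_1),\ldots,\ord\Phi(A_r)\}.$$

Suppose that $n:=\ord\Phi(B_0)>N$ for some $B_0\in\cL$. Let $\Gamma$ be the group generated by the finitely many dilation factors that occur in $A_1,\ldots,A_r$ and $B_0$. We construct by induction elements
\begin{equation}\label{chain}
B_k\in\cL\cap\cR_\Gamma^m\qquad\text{with}\qquad\ord\Phi(B_k)=n+k,\qquad k\in\N_0.
\end{equation}
Given $B_k$, the minors $\Delta$ and $c_i(B_k)$ belong to $\cR_\Gamma$. By \eqref{cramer} and \eqref{div2} there is a $B_{k+1}\in\cR_\Gamma^m$ with
$$\partial B_{k+1}=\Delta B_k-\sum_{i=1}^rc_i(B_k)A_i.$$
The right side belongs to $\cL$, so $B_{k+1}\in\cL$ by \eqref{sat}. Applying $\Phi$ we get
$$\Phi(B_{k+1})'=\Delta\Phi(B_k)-\sum_{i=1}^rc_i(B_k)\Phi(A_i).$$
By Lemma \ref{order}(iv) the first term on the right has order $n+k>N$, and by Lemma \ref{order}(i) the sum has order at most $N$. Hence $\ord\Phi(B_{k+1})'=n+k\ge1$, and Lemma \ref{order}(ii) gives $\ord\Phi(B_{k+1})=n+k+1$. This proves \eqref{chain}.

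By Lemma \ref{noether} there is a $k\ge1$ for which
$$\nu*\Phi(B_k)=\sum_{j<k}C_j\Phi(B_j),\qquad\hat\nu(0)\ne0.$$
The left side has order $n+k$ by Lemma \ref{order}(iii), while the right side has order at most $n+k-1$ by Lemma \ref{order}(i). This contradiction proves the lemma.
\end{proof}

\begin{theorem}\label{gap}
For any finite set $\Sigma$ of locally integrable functions there is a number $N=N(\Sigma)$ such that every univariate shallow $\Sigma$-network that belongs to $\cT$ belongs to $\cT_N$. In particular, if such a network $g$ satisfies $0\le g(x)\le x^M$ for all $x\ge a$, with some $M,a\ge1$, then
$$\frac1x\int_a^xg(t)\,dt=O(x^N).$$
\end{theorem}
\begin{proof}
Let $\Sigma^*=\{f_1,\ldots,f_m\}$. For $A=(A^{(1)},\ldots,A^{(m)})\in\cR^m$ put $\Phi(A)=\sum_iA^{(i)}f_i$, and let $\cL$ be the set of all $A$ with $\Phi(A)\in\cT$. By Lemma \ref{order}(i) this is a submodule. As $\Phi(\partial B)=\Phi(B)'$, it satisfies \eqref{sat} by Lemma \ref{order}(ii). Every univariate shallow $\Sigma$-network has the form $\Phi(A)$, so the first claim follows from Lemma \ref{key}.

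For the second claim consider the primitives
$$G_k(x)=\frac1{(k-1)!}\int_a^x(x-t)^{k-1}g(t)\,dt,\qquad k\ge1.$$
Since $G_1=O(x^{M+1})$, we have $g\in\cT$ and therefore $g\in\cT_N$. Two $k$-th primitives of $g$ differ by a polynomial of degree less than $k$, so $G_k=O(x^{N+k})$ for some $k\ge1$. As $g\ge0$ on $[a,\infty)$, we get $x^{k-1}G_1(x)\le(k-1)!\,G_k(2x)=O(x^{N+k})$.
\end{proof}

\begin{corollary}\label{far}
Let $\Sigma$ and $N$ be as in Theorem \ref{gap}. Let $p$ be a $d$-variate polynomial of degree $R>N$ whose homogeneous part of degree $R$ does not vanish at $\bb\in\R^d$. Then every shallow $\Sigma$-network $g$ satisfies
$$\limsup_{t\to+\infty}\frac{|g(t\bb)-p(t\bb)|}{|p(t\bb)|}\ge1.$$
In particular, $g-p$ is unbounded on $[0,\infty)^d$ for every polynomial $p$ of degree greater than $N$.
\end{corollary}
\begin{proof}
Changing the signs of $p$ and $g$ if necessary, assume that $p(t\bb)\to+\infty$. If the upper limit is less than $1$, then $ct^R\le g(t\bb)\le t^{R+1}$ for some $c>0$ and all large $t$, which contradicts Theorem \ref{gap}. For the last claim, note that a suitable $\bb$ can always be found in $(0,\infty)^d$.
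\end{proof}

The constant $1$ is attained by $g=0$. Thus, in terms of the relative error at infinity, no shallow network approximates a polynomial of high degree better than the zero network does.

We now show that this depends on each feature of the model: one hidden layer, real weights, and some regularity of the activation. We will use the following standard fact, cf.\ \cite{P}.

\begin{lemma}\label{span}
Let $q$ be a univariate polynomial of degree $k$ and let $I$ be an open interval. Then the polynomials $q(v+\bw\cdot\bx)$ for which $v+\bw\cdot\bx\in I$ on $[0,1]^d$ span all $d$-variate polynomials of degree at most $k$.
\end{lemma}
\begin{proof}
Let a linear functional $\ell$ on the polynomials of degree at most $k$ vanish on all of them. Then $\ell(q(v+\bw\cdot\bx))$ is a polynomial in $(v,\bw)$ which vanishes on a nonempty open set, and hence identically. Its coefficient of $\bw^\br$, $|\br|\le k$, is $q^{(|\br|)}(v)\ell(\bx^\br)/\br!$. Therefore $\ell=0$.
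\end{proof}

Part (c) of the next theorem builds on the known fact that $x^n$ is a sum of $n+1$ periodic functions (see \cite{MoP} and \cite{D}). We arrange that all these functions, for all $n$, come from one activation.

\begin{theorem}\label{sharp}
Networks from each of the following classes represent all polynomials on $\R^d$:
\begin{itemize}
\item[(a)] networks with two hidden layers and the increasing, real analytic activation function $\sigma(x)=\sinh x+\ln(1+x^2)$;
\item[(b)] shallow networks with complex weights and biases and the entire activation function $\sigma(z)=\sum_{l\ge0}z^{2^l}/(2^l)!$;
\item[(c)] shallow networks with real weights and biases and a certain non-measurable activation function $\sigma:\R\to\R$.
\end{itemize}
\end{theorem}
\begin{proof}
Each class is closed under linear combinations and affine substitutions. By Lemma \ref{span} it suffices to represent on $\R$ univariate polynomials of arbitrarily high degree.

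(a) The first hidden layer gives $t=\frac k2(\sigma(x)+\sigma(-x))=k\ln(1+x^2)$. The second one gives
$$e\big(\sigma(t+1)-\sigma(-t-1)\big)-\big(\sigma(t)-\sigma(-t)\big)=(e^2-1)e^t=(e^2-1)(1+x^2)^k.$$

(b) Let $\omega=\exp(\pi i/2^k)$, so that $\omega^{2^k}=-1$. Since $2^l\equiv2^k\pmod{2^{k+1}}$ only for $l=k$, we have
$$\sum_{j=0}^{2^{k+1}-1}(-1)^j\sigma(\omega^jx)=\frac{2^{k+1}}{(2^k)!}\,x^{2^k}.$$

(c) Fix $n\in\N$ and put $t=2^{1/(n+1)}$, so that $1,t,\ldots,t^n$ is a basis of $\Q(t)$ over $\Q$. As $e$ is transcendental, the numbers $e^k$, $k\in\N$, can be extended to a basis of $\R$ over $\Q(t)$. Let $V$ be the $\Q$-span of this basis. Then
$$\R=V\oplus tV\oplus\cdots\oplus t^nV,\qquad t^{n+1}V=V.$$
Let $\pi_i$ be the corresponding projection onto $t^iV$, with $i$ taken modulo $n+1$. Then $\pi_i(t^lx)=t^l\pi_{i-l}(x)$. For an $n$-tuple of residues $\bi=(i_1,\ldots,i_n)$ put $\pi_\bi(x)=\pi_{i_1}(x)\cdots\pi_{i_n}(x)$, and let $z(\bi)\ge1$ be the number of residues that do not occur in $\bi$. Define
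$$h_n(x)=\sum_{\bi:\;0\notin\bi}\frac{\pi_\bi(x)}{z(\bi)}.$$
This expression does not involve $\pi_0$, so every $e^k$ is a period of $h_n$. Moreover,
\begin{equation}\label{hn}
\sum_{l=0}^nt^{-ln}h_n(t^lx)=\sum_{l=0}^n\ \sum_{\bi:\;-l\notin\bi}\frac{\pi_\bi(x)}{z(\bi)}=\sum_\bi\pi_\bi(x)=x^n.
\end{equation}
Now take a basis of $\R$ over $\Q$ that contains all $e^k$, and let $\lambda_n(x)$ be the coefficient of $e^n$ in the expansion of $x$. Put $\sigma(x)=\sum_{n\ge1}\lambda_n(x)h_n(x)$, which is a finite sum for each $x$. Then $\sigma(x+e^n)-\sigma(x)=h_n(x)$, and \eqref{hn} represents $x^n$ on $\R$ as a shallow $\sigma$-network of width $2(n+1)$. The function $h_1$ is additive, periodic and nonzero, so it is not measurable. Hence neither is $\sigma$.
\end{proof}

We do not know whether an activation that is measurable, but not locally integrable, can represent all polynomials on $\R$.

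\section{Polynomials on the cube}
We now return to the cube, where the function \eqref{rho} represents all polynomials. For an activation that is analytic on $\R$, an identity on an interval extends to the whole line, and Corollary \ref{far} applies. With even one singular point this is no longer so, and the analytic pieces of the activation need not have any continuation beyond their endpoints. We get around this by splitting each piece into a part that continues to the right and a part that continues to the left. Below, analytic means real analytic.

\begin{lemma}\label{split}
Let $f$ be analytic on $(a,b)$, where $-\infty\le a<b\le\infty$. Then $f=f^++f^-$ on $(a,b)$, where $f^+$ is analytic on $(a,\infty)$ and $f^-$ is analytic on $(-\infty,b)$.
\end{lemma}
\begin{proof}
If the interval is unbounded, take one of the two terms to be zero. Otherwise extend $f$ holomorphically to an open set $U\subset\mathbb{C}$ containing $(a,b)$, choose $c\in(a,b)$ and put
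$$U^+=U\cup\{\operatorname{Re}z>c\},\qquad U^-=U\cup\{\operatorname{Re}z<c\}.$$
Then $(a,\infty)\subset U^+$, $(-\infty,b)\subset U^-$ and $U^+\cap U^-=U$. By the solution of the first Cousin problem in the plane (\cite{H2}, Theorem 1.4.5), a function holomorphic on the intersection of two open sets $U^+,U^-\subset\mathbb{C}$ is the sum of a function holomorphic on $U^+$ and a function holomorphic on $U^-$. Let $f^+$ and $f^-$ be the real parts of these two functions on the real axis.
\end{proof}

\begin{theorem}\label{cube}
Let $\Sigma$ be a finite set of functions, each of which is analytic outside a finite subset of $\R$. Then there is a number $N=N(\Sigma)$ such that, for every $d$, every polynomial represented by a shallow $\Sigma$-network on a nonempty open subset of $\R^d$ has degree at most $N$.
\end{theorem}
\begin{proof}
Cut each function from $\Sigma^*$ at its singular points. We obtain finitely many functions $f_1,\ldots,f_m$, with $f_i$ analytic on an interval $(a_i,b_i)$. Write $f_i=f_i^++f_i^-$ as in Lemma \ref{split}.

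Let $\cA^+$ be the space of functions that are analytic on some half-line $(a,\infty)$, two functions being identified if they agree for large $x$. If $f$ is analytic on $(a,\infty)$ and $\mu\in\cE$ is supported in $[-c,c]$, then $\mu*f$ is defined and analytic on $(a+c,\infty)$, and $D_wf$ is analytic on $(a/w,\infty)$. Thus $\cA^+$ is an $\cR$-module. Define the module $\cA^-$ in the same way with the half-lines $(-\infty,b)$. By the identity theorem, the module $\cA$ of functions analytic on $\R$ embeds into both $\cA^+$ and $\cA^-$. For $A=(A^{(1)},\ldots,A^{(m)})\in\cR^m$ put
$$\Phi^+(A)=\sum_{i=1}^mA^{(i)}f_i^+\in\cA^+,\qquad\Phi^-(A)=\sum_{i=1}^mA^{(i)}f_i^-\in\cA^-.$$
Let $\cL$ be the set of those $A$ for which both $\Phi^+(A)$ and $\Phi^-(A)$ belong to $\cA$ and their sum in $\cA$ is a polynomial. Denote this polynomial by $\Phi(A)$. Since $\cR$ preserves $\cA$ and the space of polynomials, $\cL$ is a submodule of $\cR^m$ and $\Phi:\cL\to\cT$ is a homomorphism.

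To check \eqref{sat}, let $\partial B\in\cL$. Then the derivatives of $\Phi^+(B)$ and $\Phi^-(B)$ extend analytically to $\R$. Suitable primitives of these extensions extend $\Phi^+(B)$ and $\Phi^-(B)$. Their sum is a primitive of the polynomial $\Phi(\partial B)$, so $B\in\cL$. By Lemma \ref{key}, the degrees of the polynomials in $\Phi(\cL)$ are bounded by some $N$.

Let now a polynomial of degree $R$ be represented on a nonempty open subset of $\R^d$. Restrict it to a line that meets this set and has a direction at which the homogeneous part of degree $R$ does not vanish. We get a univariate polynomial $p$ of degree $R$ which coincides on an interval with a shallow $\Sigma^*$-network with all $w_j>0$. Only finitely many points of the interval are sent by the maps $x\mapsto v_j+w_jx$ to singular points. Hence on a smaller interval $(a,b)$ we have
$$p(x)=\sum_ju_jf_{i_j}(v_j+w_jx),\qquad v_j+w_j(a,b)\subset(a_{i_j},b_{i_j}).$$
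Put $F^\pm(x)=\sum_ju_jf^\pm_{i_j}(v_j+w_jx)$. Then $F^+=\Phi^+(A)$ and $F^-=\Phi^-(A)$ for the same $A\in\cR^m$, namely for
$$A^{(i)}=\sum_{j:\;i_j=i}u_j\delta_{-v_j/w_j}D_{w_j}.$$
The function $F^+$ is analytic on $(a,\infty)$, the function $F^-$ is analytic on $(-\infty,b)$, and $F^++F^-=p$ on $(a,b)$. Therefore $p-F^-$ continues $F^+$ analytically to all of $\R$, and $p-F^+$ does the same for $F^-$. The sum of the two continuations is $p$. Thus $A\in\cL$ and $\Phi(A)=p$, which gives $R\le N$.
\end{proof}

The function \eqref{rho} is analytic outside $\N_0$. In fact, any infinite closed set can take the place of $\N_0$, so the finiteness condition in Theorem \ref{cube} is exact.

\begin{corollary}
Let $E\subset\R$ be closed. A continuous function $\sigma$ which is analytic on $\R\setminus E$, and for which shallow $\sigma$-networks represent all polynomials on $[0,1]^d$, exists if and only if $E$ is infinite.
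\end{corollary}
\begin{proof}
Necessity follows from Theorem \ref{cube}. An infinite set $E$ contains a strictly monotone sequence. Let $(a_k,b_k)$, $k\in\N$, be the intervals between its consecutive terms. Put $\sigma(x)=\varepsilon_k(x-a_k)^k(b_k-x)$ on $(a_k,b_k)$, with $\varepsilon_k>0$ so small that $|\sigma|\le1/k$ there, and put $\sigma=0$ elsewhere. Then $\sigma$ is continuous, and it is analytic outside the closure of the sequence. By Lemma \ref{span} it represents all polynomials on $[0,1]^d$.
\end{proof}

We can also say exactly how smooth such an activation can be. Let $M=(M_k)_{k\ge0}$ be a positive logarithmically convex sequence with $M_0=1$. The Denjoy--Carleman class $\mathcal{C}\{M\}$ consists of all $f\in C^\infty(\R)$ such that on each compact interval $|f^{(k)}|\le C^{k+1}M_k$ for all $k$, with $C$ depending on $f$ and on the interval. This class is an algebra, contains the polynomials and is invariant under affine substitutions.

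\begin{corollary}
A function $\sigma\in\mathcal{C}\{M\}$ for which shallow $\sigma$-networks represent all polynomials on $[0,1]^d$ exists if and only if $\sum_kM_k/M_{k+1}<\infty$.
\end{corollary}
\begin{proof}
We use the Denjoy--Carleman theorem (\cite{H1}, Theorems 1.3.5 and 1.3.8). If the series diverges, it says that a function from $\mathcal{C}\{M\}$ that vanishes on an interval vanishes identically. Hence a univariate shallow $\sigma$-network that equals $x^R$ on $[0,1]$ equals $x^R$ on $\R$, and Corollary \ref{far} bounds $R$.

If the series converges, the theorem provides a compactly supported function in $\mathcal{C}\{M\}$ with integral $1$. Rescaling it and convolving with the indicator of $[-5/4,5/4]$, we get a function $\chi\in\mathcal{C}\{M\}$ that equals $1$ on $[-1,1]$ and is supported in $(-3/2,3/2)$. Then
$$\sigma(x)=\sum_{k\ge1}(x-3k)^k\chi(x-3k)$$
belongs to $\mathcal{C}\{M\}$ and is a polynomial of degree $k$ on $(3k-1,3k+1)$. It remains to apply Lemma \ref{span}.
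\end{proof}

Thus all polynomials can be represented on the cube with an activation from any Gevrey class $M_k=(k!)^s$ with $s>1$, but not with $s=1$. This is in contrast with the approximation results of \cite{MP}, where analyticity of the activation costs nothing.

Finally, Theorem \ref{cube} also explains why the biases in \cite{B} grow with the degree. Suppose that the singular points of $\sigma$ have no finite accumulation point, as is the case for \eqref{rho}. A shallow $\sigma$-network on $[0,1]^d$ whose hidden weights and biases are bounded by $K$ does not change if we set $\sigma$ equal to zero outside $[-(d+1)K,(d+1)K]$, and the new activation has finitely many singular points. Hence such networks represent only polynomials of degree at most some $N(\sigma,d,K)$, however large their width and output weights are.

\end{document}
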